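# On the State Complexity of Opacity Violations for Acyclic and Partially Ordered Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is current-state opaque if no observation reveals that it is in a secret state. The standard test builds an automaton for the revealing observations and checks its emptiness. We determine how small this automaton can be made for acyclic systems and for systems whose only cycles are self-loops. Fix the number $k\ge2$ of observable events, and let every path of an $n$-state system visit at most $\lambda$ states with a self-loop. In the worst case, the smallest nondeterministic automaton for the revealing observations has $2^{\alpha n+o(n)}$ states, where $\alpha=\log k/(\log k+\max\{2-\lambda,0\})$. The lower bound holds for deterministic systems with one unobservable event. As a consequence, complementing an $n$-state NFA for a finite binary language costs $\Theta(2^{n/3})$ states, and not $\Theta(2^{n/2})$ as tabulated in the literature. For fixed $k$ and $\lambda\le1$, we also verify opacity in time exponentially below the known bounds on the size of the observer.

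## 1. Introduction

Opacity expresses that an intruder, who knows the model of a system and sees some of its events, can never be sure of a secret. In current-state opacity, the secret is that the system is presently in one of the designated states. Jacob et al. (2016) survey this notion and its variants.

Verifying current-state opacity is PSpace-complete. Balun and Masopust (2019) asked whether a simple structure of the system helps. They examined acyclic automata, and partially ordered automata, whose only cycles are self-loops. With two observable events, they proved the problem coNP-complete for the former. For the latter, they proved it PSpace-complete, even for deterministic systems with one unobservable event.

These results do not say how much of the exponential cost the restrictions remove. The usual verification builds the observer, which accepts the observations that reveal the secret, and tests it for emptiness. Any nondeterministic automaton for the same language would serve this purpose, and it might be much smaller. Holík et al. (2025) report such savings in experiments with complementation. We ask how far this approach can go for the two restricted models.

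For general automata, complementation requires $2^n$ states already over two letters (Jirásková, 2005). For acyclic automata over $k$ letters, the observer has $O(k^{n/(1+\log k)})$ states (Salomaa and Yu, 1997), and for $k=2$ the resulting order $2^{n/2}$ is optimal for deterministic automata (Mandl, 1973). Holzer and Kutrib (2003) studied the nondeterministic complementation of finite languages, for which this is also the best upper bound we are aware of; see Gao et al. (2015). Duarte et al. (2024, Table 1) list it as tight. We show that it is not tight for any $k\ge2$, and we find the correct exponent.

Our contribution is the following. We define the *loop depth* of a partially ordered system as the largest number of states with a self-loop on one path. For every fixed $k\ge2$ and every loop depth, we determine the exponent of the worst-case size of the smallest NFA for the revealing observations (Theorem 3). The bounds match up to a constant factor if $k$ is a power of two or if the depth is at least two. For depths zero and one, we turn the upper bounds into verification algorithms with slightly larger exponents (Theorem 10). For two observable events, the worst cases are as follows.

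| Loop depth | Observer | Smallest NFA | Verification time |
|---|---|---|---|
| $0$ (acyclic) | $\Theta(2^{n/2})$ | $\Theta(2^{n/3})$ | $O(1.314^n)$ |
| $1$ | $\Theta(2^{n})$ | $\Theta(2^{n/2})$ | $O(1.441^n)$ |
| $\ge2$ | $\Theta(2^{n})$ | $\Theta(2^{n})$ | $2^n n^{O(1)}$ (observer) |

The observer column is classical; for depth one, consider $\{0,1\}^*1\{0,1\}^{n-2}$. Our lower bounds are unconditional. They apply to every method that explicitly builds an automaton for the revealing observations, but they are not time lower bounds for arbitrary algorithms. For conditional bounds of the latter kind, see Balun et al. (2023).

## 2. Preliminaries

Logarithms are binary unless a base is given, and $[r]=\{0,\dots,r-1\}$. A *factor* of a string is a contiguous substring.

An NFA is a tuple $(Q,\Sigma,\delta,I,F)$ with a set $I$ of initial states and a set $F$ of marked states. We write $L(\cdot)$ for the language generated by an NFA and $L_m(\cdot)$ for its marked (accepted) language. A DFA has one initial state and at most one transition for each state and event. We freely use $\varepsilon$-transitions in NFAs, since they can be removed without adding states. The least number of states of an NFA accepting $K$ is denoted by $\operatorname{nsc}(K)$.

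A *discrete-event system* (DES) is an automaton $G=(Q,\Sigma,\delta,I)$ with a set $\Sigma_o\subseteq\Sigma$ of observable events. The projection $P\colon\Sigma^*\to\Sigma_o^*$ erases all other events. Throughout, $k=|\Sigma_o|\ge2$ is fixed, and the constants in asymptotic notation may depend on $k$.

An automaton is *partially ordered* if no two distinct states are reachable from each other. A state with a self-loop is called *looping*. The *loop depth* of a partially ordered automaton is the largest number of distinct looping states on a path. Thus, the acyclic automata are those of loop depth zero.

We use the fooling-set bound.

**Lemma 1** (Birget, 1992). *Let $(x_i,y_i)$, $1\le i\le M$, be pairs of strings with $x_iy_i\in K$. If, for all $i\ne j$, at least one of $x_iy_j$ and $x_jy_i$ is not in $K$, then $\operatorname{nsc}(K)\ge M$.*

## 3. Opacity and Its Violations

After observing $w\in\Sigma_o^*$, the intruder knows that the state of $G$ belongs to the *estimate*
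$$\operatorname{Est}(w)=\bigcup_{P(w')=w}\delta(I,w').$$

**Definition 2** (Violations). Let $Q_S,Q_{NS}\subseteq Q$ be the sets of secret and non-secret states of $G$. The language of *violations*, or revealing observations, is
$$V(G)=\{w\in\Sigma_o^*\mid \operatorname{Est}(w)\cap Q_S\ne\emptyset,\ \operatorname{Est}(w)\cap Q_{NS}=\emptyset\}.$$
The system is *current-state opaque* if $V(G)=\emptyset$.

This is the inclusion form of current-state opacity used by Balun and Masopust (2019). Let $f_{k,\lambda}(n)$ be the maximum of $\operatorname{nsc}(V(G))$ over all partially ordered DESs with at most $n$ states, $k$ observable events, and loop depth at most $\lambda$. Put
$$\alpha_{k,\lambda}=\frac{\log k}{\log k+\max\{2-\lambda,0\}}.$$

**Theorem 3.** *Fix $k\ge2$ and $\lambda\ge0$, and let $\alpha=\alpha_{k,\lambda}$. Then*
$$2^{\alpha n-o(n)}\le f_{k,\lambda}(n)\le O(2^{\alpha n}).$$
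*If $k$ is a power of two or $\lambda\ge2$, then $f_{k,\lambda}(n)=\Theta(2^{\alpha n})$. The lower bounds hold for DFAs with one unobservable event, $\min\{\lambda,2\}$ looping states in total, and $Q_{NS}=Q\setminus Q_S$.*

We prove the lower bounds in Section 4 and the upper bounds in Section 5.

## 4. Lower Bounds

Our systems compare the two halves of an observation of length $2m$. Storing the first half takes about $m\log k$ states. Waiting for a comparison to start takes $m$ further states, and so does remembering its outcome. Either of these two chains can be replaced by one looping state, which explains the three values of $\alpha$. Potechin and Shallit (2018) use a similar arrangement of gadgets between two chains for a different problem.

To treat all cases at once, we first isolate the storage part. Let $\tau$ be the only unobservable event.

**Definition 4** (Comparator). An *$(m,M)$-comparator* consists of an acyclic DFA $C$ over $\Sigma_o\cup\{\tau\}$ and pairs $(x_i,y_i)\in\Sigma_o^m\times\Sigma_o^m$, $1\le i\le M$. The DFA has a single marked state $z$, which has no outgoing transitions, and the following conditions hold.

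- **(C1)** No factor of $x_iy_i$ belongs to $P(L_m(C))$.
- **(C2)** For $i\ne j$, one of $x_iy_j$ and $x_jy_i$ has a factor in $P(L_m(C))$ that begins in its first half and ends in its second half.
- **(C3)** Every $x_iy_i$ has a suffix of length greater than $m$ in $P(L(C))$.

**Lemma 5.** *Let $\lambda\in\{0,1,2\}$, and suppose that there is an $(m,M)$-comparator with $n_0$ states. Then there is a partially ordered DFA $G_\lambda$ over $\Sigma_o\cup\{\tau\}$ with $\lambda$ looping states, at most $n_0+(2-\lambda)m+1$ states, and $Q_{NS}=Q\setminus Q_S$, such that $\operatorname{nsc}(V(G_\lambda))\ge M$.*

**Proof.** To obtain $G_0$, add to $C$ two chains
$$c_0\to c_1\to\dots\to c_{m-1}\qquad\text{and}\qquad z=z_0\to z_1\to\dots\to z_{m-1},$$
where each arrow carries all observable events. From every $c_t$, add a $\tau$-transition to the initial state of $C$. The initial state of $G_0$ is $c_0$. The states $z_t$ are non-secret and all other states are secret.

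To obtain $G_1$, replace the second chain by self-loops at $z$ under all observable events. To obtain $G_2$, also replace the first chain by such self-loops at $c_0$. These automata are deterministic and have the stated sizes.

By (C3), the estimate of $x_iy_i$ is nonempty. By (C1), no run with this observation visits $z$. Hence $x_iy_i\in V(G_\lambda)$.

For $i\neq j$, the factor given by (C2) is preceded by at most $m-1$ events and followed by at most $m-1$ events. The estimate of $x_iy_j$ or of $x_jy_i$ therefore contains a non-secret state. Lemma 1 completes the proof. ∎

For $\lambda\in\{1,2\}$, one more state makes $G_\lambda$ deadlock-free: add a looping secret state and lead all undefined observable transitions to it. This changes neither the loop depth nor the proof.

### 4.1 The number of observable events is a power of two

If an event carries a whole number of bits, the classical shift register is a suitable comparator.

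**Lemma 6.** *If $k=2^b$, then for every $m\ge1$ there is an $(m,(k-1)k^{m-1})$-comparator with $bm+b+2$ states.*

**Proof.** Identify the observable events with the subsets of $[b]$. The states are $z$, $d$, $p_j$, and $r_{i,j}$, for $j\in[b]$ and $1\le i\le m$. The initial state is $p_0$. The transitions, where $a$ ranges over $\Sigma_o$, are

- $(p_j,\tau,p_{j+1})$ for $j<b-1$;
- $(p_j,a,r_{1,j})$ if $j\in a$;
- $(r_{i,j},a,r_{i+1,j})$ for $i<m$;
- $(r_{m,j},a,z)$ if $j\notin a$, and $(r_{m,j},a,d)$ if $j\in a$.

Then $P(L_m(C))$ consists of the strings $awa'$ with $|w|=m-1$ and $a\not\subseteq a'$.

Take all pairs $(x,x)$ such that $x\in\Sigma_o^m$ does not end with the event $\emptyset$. Events at distance $m$ in $xx$ are equal, which gives (C1). If $x$ and $x'$ differ at some position, then one of the two events at that position is not a subset of the other, which gives (C2). The suffix of $xx$ of length $m+1$ begins with a nonempty set and can thus be read, which gives (C3). ∎

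### 4.2 An arbitrary number of observable events

For other values of $k$, rounding $\log k$ to an integer would change the exponent. We therefore convert long blocks of events to bits and store all the bits in a single chain. The entry points of the chain are chosen so that the bits fill it almost completely and never collide.

**Lemma 7.** *Fix $k\ge3$. For every sufficiently large $m_0$, there is an $(m,M)$-comparator with $m\le m_0$, $M\ge k^{m_0-o(m_0)}$, and at most $m_0\log k+o(m_0)$ states.*

**Proof.** Put
$$g=\lfloor\tfrac12\log_k m_0\rfloor,\qquad J=\lfloor m_0/g^2\rfloor,\qquad \ell=gJ,\qquad m=g\ell.$$
Each half of an observation will consist of $g$ phases, and each phase of $J$ blocks of length $g$.

*The code.* We use a prefix-synchronized code in the style of Gilbert (1960). Let $0$ and $1$ be two observable events, and let $h=\lceil\log_k(2g)\rceil$. Let $\mathcal K$ be the set of strings $0^h1u1\in\Sigma_o^g$ such that $u$ has no factor $0^h$. The last condition excludes at most a fraction $gk^{-h}\le1/2$ of the strings $u$. Hence
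$$|\mathcal K|\ge \tfrac12k^{g-h-2}\ge \frac{k^g}{4gk^3}.$$
In a concatenation of codewords, $0^h$ occurs only at the beginnings of the blocks. Thus every occurrence of a codeword is one of the blocks.

Let $B=\lfloor\log(|\mathcal K|/(2g))\rfloor$. Then $g\log k-O(\log g)\le B\le g\log k$. Since $k\ge3$, we have $B\ge g$ for large $m_0$. Fix an injection
$$\kappa\colon\{0,1\}\times[g]\times2^{[B]}\to\mathcal K.$$
A codeword in the image of $\kappa$ specifies a half, a phase, and $B$ bits.

*The strings.* Let $Z=[g]\times[J]\times[B]$ and $N=|Z|=B\ell$. For $X\subseteq Z$, put $X_{\rho,j}=\{s\mid(\rho,j,s)\in X\}$ and
$$x_X=\prod_{\rho\in[g]}\prod_{j\in[J]}\kappa(0,\rho,X_{\rho,j}),\qquad 
y_X=\prod_{\rho\in[g]}\prod_{j\in[J]}\kappa(1,\rho,X_{\rho,j}),$$
where the products are concatenations in lexicographic order. Both strings have length $m$. In each of them, block $(\rho,j)$ is preceded by $\rho\ell+jg$ events.

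*The entry points.* For $\rho\in[g]$ and $s\in[B]$, write $\rho B+s=g\eta+\nu$ with $\nu\in[g]$. The pair $(\eta,\nu)$ determines $(\rho,s)$. Since $B\ge g$, we have $\eta\ge\rho$. Moreover,
$$\eta-\rho<(\rho+1)(B/g-1)+1\le B-g+1.$$
Thus $0\le(\eta-\rho)\ell\le(B-g)\ell=N-m$. Put $E=N-m+g$ and
$$e(\rho,s)=E-(\eta-\rho)\ell-\nu,$$
so that $1\le e(\rho,s)\le E$.

*The automaton.* Take an initial state, a marked state $z$, and a chain $r_0\to\dots\to r_{E+m}$ whose arrows carry all observable events. For every $\rho\in[g]$, $s\in[B]$, and $S\subseteq[B]$, add a path of $g$ transitions whose first $g$ states are new:

- if $s\in S$, a *writing path* labeled $\kappa(0,\rho,S)$ that ends in $r_{e(\rho,s)}$;
- if $s\notin S$, a *testing path* labeled $\kappa(1,\rho,S)$ that ends in $z$. We assign this path to the state $r_{e(\rho,s)+m-g}$.

Link the first states of all writing paths by one sequence of $\tau$-transitions starting in the initial state. For every $i$, link the first states of the testing paths assigned to $r_i$ by one sequence of $\tau$-transitions starting in $r_i$.

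The result is an acyclic DFA $C$ with $N+g+3+g^2B2^B$ states. Since $N\le m_0\log k$ and $2^B\le k^g\le\sqrt{m_0}$, this is at most $m_0\log k+o(m_0)$. The language $P(L_m(C))$ consists of the strings
$$\kappa(0,\rho,S)\;w\;\kappa(1,\rho',S')$$
for which there are $s\in S$ and $s'\in[B]\setminus S'$ with
$$|w|=m-g+e(\rho',s')-e(\rho,s).\tag{1}$$

*Correctness.* We claim that $x_Xy_Y$ has a factor in $P(L_m(C))$ if and only if $X\not\subseteq Y$.

In such a factor, the first codeword must be a block $(\rho,j)$ of $x_X$, and the last codeword must be a block $(\rho',j')$ of $y_Y$. Between these blocks there are
$$m-g+(\rho'-\rho)\ell+(j'-j)g$$
events. By the definition of $e$, equation (1) becomes
$$\eta\ell+jg+\nu=\eta'\ell+j'g+\nu',$$
where $(\eta',\nu')$ is the pair associated with $(\rho',s')$. Because $\nu,\nu'<g$ and $j,j'<J=\ell/g$, this holds exactly if $(\eta,j,\nu)=(\eta',j',\nu')$, that is, if $(\rho,j,s)=(\rho',j',s')$. The conditions $s\in S$ and $s'\notin S'$ then say that $(\rho,j,s)\in X\setminus Y$. Conversely, every element of $X\setminus Y$ gives such a factor. This proves the claim.

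Now take the pairs $(x_X,y_X)$ for all sets $X$ containing $(g-1,J-1,0)$. The claim gives (C1) and (C2). The last block of $x_X$ labels a writing path to $r_{e(g-1,0)}$, and from there the chain can read any $m$ events. This gives (C3). Finally, $N=mB/g=m_0\log k-o(m_0)$, and so $M=2^{N-1}\ge k^{m_0-o(m_0)}$. ∎

**Proof of the lower bounds in Theorem 3.** It suffices to consider $\lambda\le2$. For $k=2^b$, apply Lemmas 5 and 6 with
$$m=\left\lfloor\frac{n-b-3}{b+2-\lambda}\right\rfloor.$$
This gives $f_{k,\lambda}(n)\ge k^{m-1}=\Omega(2^{\alpha n})$. A comparator over two observable events is also a comparator over any larger alphabet, and hence $f_{k,2}(n)=\Omega(2^n)$ for every $k$. In the remaining cases, apply Lemmas 5 and 7 with $m_0=(1-o(1))\,n/(\log k+2-\lambda)$. ∎

## 5. Upper Bounds

We now show that the exponents of Section 4 cannot be increased. For $\lambda\ge2$, the observer gives the bound $2^n$. For $\lambda\le1$, we treat an arbitrary property of the estimate. Given $\Phi\subseteq2^Q$, let
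$$K_\Phi=\{w\in\Sigma_o^*\mid\operatorname{Est}(w)\in\Phi\}.$$
The language $V(G)$ is of this form.

We first remove the unobservable events. Let $A=(Q,\Sigma_o,\Delta,I')$, where $I'=\operatorname{Est}(\varepsilon)$ and $\Delta(q,a)$ is the set of states reached from $q$ by $a$ followed by any number of unobservable events. Then $\operatorname{Est}(w)=\Delta(I',w)$. Every transition of $A$ represents a nonempty path of $G$. Hence $A$ is partially ordered, and its loop depth is at most that of $G$.

The constructions use two simple tools. The first is the folklore pair of trees for short strings. For $\mu\ge0$, the automaton $T_\mu$ has states $\overrightarrow u$ and $\overleftarrow v$, for all $u,v\in\Sigma_o^*$ of length at most $\mu$. Its transitions are
$$(\overrightarrow u,a,\overrightarrow{ua}),\qquad(\overleftarrow{av},a,\overleftarrow v),\qquad\text{and}\qquad(\overrightarrow u,\varepsilon,\overleftarrow v)\ \text{ if } uv\in K_\Phi.$$
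The state $\overrightarrow\varepsilon$ is initial and the state $\overleftarrow\varepsilon$ is marked. This automaton has fewer than $4k^\mu$ states and accepts exactly the strings of $K_\Phi$ of length at most $2\mu$.

The second tool is to discard states that cannot matter. Let $w=a_1\cdots a_L$ with $L\ge2\mu$. Suppose that every path of $A$ that starts in $I'$ and has $L$ transitions is in a set $W_t$ after $t$ transitions, for $\mu\le t\le L-\mu$. Define
$$S_\mu=\Delta(I',a_1\cdots a_\mu)\cap W_\mu,\qquad S_t=\Delta(S_{t-1},a_t)\cap W_t.$$
The intersections remove no state of a run on the whole of $w$, and therefore
$$\operatorname{Est}(w)=\Delta(S_{L-\mu},\,a_{L-\mu+1}\cdots a_L).\tag{2}$$

### 5.1 Acyclic automata

The observer exploits that a long prefix excludes the early states of an acyclic automaton. An NFA can guess the length of its input and exclude the late states as well.

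**Theorem 8.** *Let $G$ be an acyclic DES with $n$ states and $k\ge2$ observable events, and let $\mu=\lceil n/(2+\log k)\rceil$. Then $\operatorname{nsc}(K_\Phi)\le7k^\mu+n+1$ for every $\Phi\subseteq2^Q$.*

**Proof.** Number the states $0,\dots,n-1$ so that every transition of $A$ increases the number. After $t$ of its $L<n$ transitions, a path is in
$$W_{L,t}=\{t,\ t+1,\ \dots,\ n-1-(L-t)\},$$
which is a set of $n-L$ states.

For every $L$ with $2\mu<L<n$, extend $T_\mu$ by the states $(L,t,S)$, where $\mu\le t\le L-\mu$ and $S\subseteq W_{L,t}$. Add

- an $\varepsilon$-transition from $\overrightarrow u$ to $(L,\mu,\Delta(I',u)\cap W_{L,\mu})$, for $|u|=\mu$;
- an $a$-transition from $(L,t,S)$ to $(L,t+1,\Delta(S,a)\cap W_{L,t+1})$, for $t<L-\mu$;
- an $\varepsilon$-transition from $(L,L-\mu,S)$ to $\overleftarrow v$, whenever $|v|=\mu$ and $\Delta(S,v)\in\Phi$.

By (2), the runs through these states accept exactly the strings of $K_\Phi$ of length $L$. Since $2^{n-2\mu}\le k^\mu$, summing over $d=L-2\mu$ bounds the number of new states by
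$$\sum_{d\ge1}(d+1)\,2^{n-2\mu-d}\le3k^\mu.$$

Strings of length at least $n$ have the empty estimate. If $\emptyset\in\Phi$, then $n+1$ further states accept all of them. ∎

### 5.2 Automata with at most one looping state on each path

This class contains the deadlock-free systems obtained by adding self-loops to the terminal states of an acyclic automaton. A path may now wait at one place. We can thus exclude the early states or the late states, but in general not both.

**Theorem 9.** *Fix $k\ge2$. Let $G$ be a partially ordered DES with $n$ states, $k$ observable events, and loop depth at most one. Then $\operatorname{nsc}(K_\Phi)=O(k^{n/(1+\log k)})$ for every $\Phi\subseteq2^Q$.*

**Proof.** Let $U_t$ be the set of states $q$ such that $A$ has both a path of length at least $t$ from $I'$ to $q$ and a path of length at least $t$ starting in $q$. These sets decrease as $t$ grows.

We claim that $|U_t|\le n-t$ whenever $U_t$ contains a non-looping state $q$. Since the loop depth is at most one, either no looping state reaches $q$, or $q$ reaches no looping state.

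In the first case, take a longest path $q_0,\dots,q_d=q$ from $I'$ to $q$. Then $d\ge t$, and the longest path from $I'$ to $q_i$ has length exactly $i$. The $t$ distinct states $q_0,\dots,q_{t-1}$ are therefore outside $U_t$. In the second case, the last $t$ states of a longest path starting in $q$ are outside $U_t$ for the symmetric reason. This proves the claim.

Let $\mu$ be the least $t\ge0$ such that $t\ge n/(1+\log k)$ or all states of $U_t$ are looping. By the claim and the monotonicity of $U_t$,
$$|U_t|\le n-t+1\qquad\text{for all }t\le\mu.\tag{3}$$

Extend $T_\mu$ by states $S\subseteq U_\mu$, with

- an $\varepsilon$-transition from $\overrightarrow u$ to $\Delta(I',u)\cap U_\mu$, for $|u|=\mu$;
- an $a$-transition from $S$ to $\Delta(S,a)\cap U_\mu$;
- an $\varepsilon$-transition from $S$ to $\overleftarrow v$, whenever $|v|=\mu$ and $\Delta(S,v)\in\Phi$.

Keep only the reachable sets $S$. By (2), with all $W_t$ equal to $U_\mu$, the resulting NFA accepts $K_\Phi$.

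It remains to count these sets. If $\mu\ge n/(1+\log k)$, then by (3) there are at most $2^{n-\mu+1}\le2k^\mu$ of them. Otherwise, all states of $U_\mu$ are looping, so no transition joins two distinct states of $U_\mu$. Reading $a$ then merely deletes from $S$ the states without an $a$-loop. A reachable set is thus determined by $u$ and by the set of events read after $u$, and there are at most $2^kk^\mu$ such sets.

In both cases the NFA has $O(k^\mu)$ states, and $\mu\le\lceil n/(1+\log k)\rceil$. ∎

Theorems 8 and 9 complete the proof of Theorem 3.

## 6. Opacity Verification

The automata of Section 5 have few states, but they may have quadratically many $\varepsilon$-transitions. We do not need to list these transitions. To verify opacity, it is enough to decide whether one of them leaves a reachable state.

**Theorem 10.** *Fix $k\ge2$, $\lambda\in\{0,1\}$, and $\epsilon>0$. Put*
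$$\gamma=k^{1/(2-\lambda)},\qquad \beta_{k,\lambda}=\frac{\log\gamma}{\log\bigl(\gamma+\sqrt{\gamma^2-1}\bigr)}.$$
*Current-state opacity of a partially ordered DES with $n$ states, $k$ observable events, and loop depth at most $\lambda$ can be decided deterministically in time $O(2^{(\beta_{k,\lambda}+\epsilon)n})$, after the polynomial-time removal of unobservable events.*

For comparison, $\alpha_{k,\lambda}=\log\gamma/\log(2\gamma)$ is slightly smaller than $\beta_{k,\lambda}$. On the other hand, $\beta_{k,1}<1$, and $\beta_{k,0}<\log k/(1+\log k)$ because $(\sqrt k+\sqrt{k-1})^2>2k$. Both exponents are thus below those of the known bounds on the observer. For $k=2$, they are $0.3932\ldots$ and $0.5263\ldots$

The proof uses an algorithm for finding a disjoint pair in two families of sets, known as the orthogonal vectors problem. We follow the separator method of Nederlof and Węgrzycki (2021) and Dürr et al. (2025); the case $\sigma=2$ below corresponds to the bound $1.25^dM$ of the latter. Deterministic trade-offs of the same shape appear in arXiv:2612.21252. We claim no novelty for the method, and we include a proof to obtain the closed form.

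**Lemma 11.** *Fix $\sigma\ge2$ and $\epsilon>0$, and put $\theta=1/\log\sigma$ and $c=((\sigma+\sigma^{-1})/2)^\theta$. Given families $\mathcal X,\mathcal Y\subseteq2^{[d]}$ of at most $M$ sets each, one can decide deterministically in time $O(M^\theta c^d2^{\epsilon d})$ whether some $X\in\mathcal X$ and $Y\in\mathcal Y$ are disjoint.*

**Proof.** Let $h$ be a constant chosen below, let $p=24h(h+1)$, and let $0\le z\le h$. For subsets of $[h]$, we call $C$

- a *left $z$-neighbor* of $X$ if it arises from $X$ by adding $\lfloor z/2\rfloor$ elements;
- a *right $z$-neighbor* of $Y$ if it arises from $[h]\setminus Y$ by deleting $\lceil z/2\rceil$ elements.

If some set is both, then $X\cap Y=\emptyset$. Conversely, disjoint sets with $|X|+|Y|=h-z$ have $\binom z{\lfloor z/2\rfloor}\ge2^z/(h+1)$ such common neighbors.

We claim that there is a family $\mathcal C_z\subseteq2^{[h]}$ with three properties:

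1. It contains a common neighbor of every disjoint pair with $|X|+|Y|=h-z$.
2. It has at most $p2^{h-z}$ members.
3. Every set has at most $D_z=p2^{-z}\max\{\binom h{\lfloor z/2\rfloor},\binom h{\lceil z/2\rceil}\}$ left $z$-neighbors in it, and at most $D_z$ right ones.

To see this, choose each set independently with probability $\min\{1,p2^{-z}/6\}$. Each of the at most $3^h$ disjoint pairs is missed with probability at most $\exp(-4h)$. Properties 2 and 3 bound $2^{h+1}+1$ binomial random variables. Each bound is at least $24h$ and at least six times the mean, so by Chernoff's inequality it is exceeded with probability at most $2^{-24h}$. The failure probabilities sum to less than one, which proves the claim. The families have constant size and are fixed in advance.

For every $y$, the binomial theorem gives $\binom hy\le(1+\sigma^{-2})^h\sigma^{2y}$. Since $\sigma^\theta=2$ and $c=2^{1-\theta}(1+\sigma^{-2})^\theta$, we obtain
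$$D_z^\theta\,|\mathcal C_z|^{1-\theta}\le2p\,c^h\qquad\text{and}\qquad 2^{(1-\theta)h}\le c^h.\tag{4}$$

Pad the universe and split it into $r=\lceil d/h\rceil$ blocks of size $h$. For each vector $(z_1,\dots,z_r)\in\{0,\dots,h\}^r$, proceed as follows. Start with $\mathcal X_0=\mathcal X$. To obtain $\mathcal X_i$, replace the $i$th block of each member of $\mathcal X_{i-1}$ by each of its left $z_i$-neighbors in $\mathcal C_{z_i}$, and remove duplicates. Define $\mathcal Y_i$ in the same way with right neighbors. By Property 1, a disjoint pair exists if and only if $\mathcal X_r\cap\mathcal Y_r\ne\emptyset$ for some vector.

The size of $\mathcal X_i$ is bounded both by
$$M\prod_{j\le i}D_{z_j}\qquad\text{and by}\qquad2^{h(r-i)}\prod_{j\le i}|\mathcal C_{z_j}|.$$
Take the geometric mean of these bounds with weights $\theta$ and $1-\theta$. By (4), it gives $|\mathcal X_i|\le M^\theta(2pc^h)^r$, and the same holds for $\mathcal Y_i$. The total time is therefore at most $M^\theta c^d(2p(h+1))^rd^{O(1)}$. It remains to choose $h$ with $2p(h+1)\le2^{\epsilon h/2}$. ∎

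**Proof of Theorem 10.** Let $\mu$ be as in Theorem 8 if $\lambda=0$, and as in the proof of Theorem 9 if $\lambda=1$. A *test* consists of a number $t\le\mu$, a set $W\subseteq Q$, and a family $\mathcal S\subseteq2^W$ such that
$$|W|\le n-(2-\lambda)t+1\qquad\text{and}\qquad|\mathcal S|=O(k^t).$$
It *succeeds* if, for some $S\in\mathcal S$ and $v\in\Sigma_o^t$, the set $\Delta(S,v)$ meets $Q_S$ and avoids $Q_{NS}$. By (2), the system has a violation if and only if one of the following $O(n)$ tests succeeds.

- For each length $L\le2\mu$, with $L<n$ if $\lambda=0$, take $t=\lfloor L/2\rfloor$ and $\mathcal S=\{\Delta(I',u)\cap W\mid u\in\Sigma_o^{L-t}\}$. Here $W=W_{L,L-t}$ if $\lambda=0$, and $W=U_t$ if $\lambda=1$.
- If $\lambda=0$, then for each $L$ with $2\mu<L<n$, take $t=\mu$, $W=W_{L,L-\mu}$, and all sets $S$ for which the state $(L,L-\mu,S)$ is reachable.
- If $\lambda=1$, take $t=\mu$, $W=U_\mu$, and all reachable sets $S$ from the proof of Theorem 9.

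The required bounds on $|W|$ and $|\mathcal S|$ follow from Section 5. Forward exploration computes all the tests in time $k^\mu n^{O(1)}$.

To evaluate a test, try every $q\in W$ as the state of $S$ from which $Q_S$ is reached. Put $\mathcal X=\{S\in\mathcal S\mid q\in S\}$. Let $\mathcal Y$ consist of the sets
$$\{q'\in W\mid\Delta(q',v)\cap Q_{NS}\ne\emptyset\}$$
for those $v\in\Sigma_o^t$ that satisfy $\Delta(q,v)\cap Q_S\ne\emptyset$. These families are also computed in time $k^\mu n^{O(1)}$. The test succeeds exactly if, for some $q$, they contain a disjoint pair.

Apply Lemma 11 with $\epsilon/2$ and $\sigma=\gamma+\sqrt{\gamma^2-1}>2$. Then $c=\gamma^\theta=2^{\beta_{k,\lambda}}$ and $k^\theta=c^{2-\lambda}$. One call thus takes time
$$O\bigl(k^{\theta t}\,c^{\,n-(2-\lambda)t}\,2^{\epsilon n/2}\bigr)=O\bigl(c^n2^{\epsilon n/2}\bigr).$$
There are $O(n^2)$ calls, and $k^\mu=O(2^{\alpha_{k,\lambda}n})=O(c^n)$, which gives the stated time. ∎

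## 7. Consequences

Our results also determine the exponent for the complementation of finite languages.

**Corollary 12.** *Fix $k\ge2$. Over all finite languages $K$ accepted by $n$-state NFAs with $k$ letters, the maximum of $\operatorname{nsc}(\Sigma_o^*\setminus K)$ is $O(k^{n/(2+\log k)})$ and at least $k^{n/(2+\log k)-o(n)}$. If $k$ is a power of two, it is $\Theta(k^{n/(2+\log k)})$. In particular, it is $\Theta(2^{n/3})$ for two letters.*

**Proof.** An NFA for a finite language becomes acyclic when its useless states are removed. For the upper bound, apply Theorem 8 to the family $\Phi$ of sets that contain no marked state.

For the lower bound, let $K$ be the set of observations that lead the system $G_0$ of Lemma 5 to a non-secret state. This language is finite, and removing the $\tau$-transitions gives an NFA for it with the same states and one initial state. The proof of Lemma 5 shows that the pairs of the comparator form a fooling set for the complement of $K$. The choice of comparators in Section 4 gives the stated bounds. ∎

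The upper bounds and the algorithm extend to two other notions of opacity. For language-based opacity, with the secret and non-secret languages given by partially ordered NFAs, apply them to the disjoint union of the two NFAs; here $n$ is the total number of states. For initial-state opacity, reverse all transitions and make every state initial. The estimate of a reversed observation is then the set of states from which the original observation can be produced. Reversal changes neither the loop depth of a system nor the value of $\operatorname{nsc}$ of a language. We do not claim matching lower bounds for these two notions.

Two questions remain open. The first is whether the term $o(n)$ in Theorem 3 is necessary when $\lambda\le1$ and $k$ is not a power of two. The second is whether the time exponent $\beta_{k,\lambda}$ can be lowered to $\alpha_{k,\lambda}$. By Theorem 3, an algorithm with an exponent below $\alpha_{k,\lambda}$ would have to work without explicitly constructing an automaton for the violations.
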